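# Near-Optimal Query Complexity of Randomized Zeroth-Order Methods for Composite Finite-Sum Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many function values are needed to minimize a strongly convex composite sum of $n$ smooth convex components in dimension $d$ with condition number $\kappa$. The ZIVR method of Zhang and Tang uses $O(d(n+\kappa)\ln(n/\epsilon))$ values, and its accelerated successor uses $\tilde O(d(n+\sqrt{n\kappa})\ln(1/\epsilon))$. We give a method with six queries per iteration and $O(d)$ memory that uses $O\big(nd+nd\ln(\kappa/\epsilon)/\ln(1+\sqrt{n/\kappa})\big)$ values. Our main result is a lower bound for all randomized algorithms with exact function values. It shows that this rate is optimal up to a constant when $n$ is polynomially larger than $\kappa$. It also shows optimality up to a factor $O(\ln\kappa)$ for every $n$ and every $\epsilon\le1/\kappa$, once $d$ exceeds a fixed polynomial in $\kappa$. In particular, the product $d\sqrt{n\kappa}$ is necessary.

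## 1 Introduction

Zeroth-order (ZO) methods minimize an objective from its values alone. We consider the composite finite-sum problem

$$
\min_{x\in\mathbb R^d}\ h(x)=f(x)+\psi(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x).\tag{1}
$$

The components $f_i$ are convex and $L$-smooth, $f$ is $\mu$-strongly convex, and $\psi$ is a known convex function. One query returns one number $f_i(x)$. We write $\kappa=L/\mu$.

Two-point gradient estimators [3] for (1) have two sources of variance, the sampled component and the sampled direction. ZPDVR [4] controls both with occasional large batches. Zhang and Tang [1] removed these batches: their method ZIVR has complexity $O(d(n+\kappa)\ln(n/\epsilon))$ with $O(1)$ queries per iteration. Acceleration replaces $\kappa$ by $\sqrt{n\kappa}$. This was shown for $\psi=0$ in [5], and for composite problems by ZO-AIVR [2].

These bounds are roughly $d$ times their first-order counterparts. The first-order lower bound of order $n+\sqrt{n\kappa}$ [10] does not say whether the factor $d$ is needed. Recent lower bounds for exact values treat a single function, either nonsmooth [11, 12] or smooth [13, 14]. The closest to our work is by Dorn et al. [14], who prove $\Omega(d\min\{d,\sqrt\kappa\})$ for randomized algorithms. These results leave room for a method with complexity $\tilde O(d(n+\sqrt\kappa))$.

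There are two obstacles to ruling this out. First, an exact value can carry unlimited information. Second, the usual hard finite sums split into $n$ low-dimensional problems. Informally, a randomized ZO method can explore each of them in a small random subspace, and so avoid paying $d$ queries per gradient. We therefore need components that are coupled across the whole space.

**Table 1.** Bounds for problem (1).

| | Oracle complexity | Maximum queries per iteration | Memory |
|---|---|---|---|
| ZIVR [1] | $O(d(n+\kappa)\ln\frac n\epsilon)$ | $O(1)$ | $O(nd)$ |
| ZIVR, $B$ blocks [1] | same | $O(nd/B)$ | $O(Bd)$ |
| ZO-AIVR [2] (a, b) | $\tilde O(d(n+\sqrt{n\kappa})\ln\frac1\epsilon)$ | $O(d)$ | $O(nd)$ |
| Algorithm 1 (a) | $O\big(nd+\frac{nd\ln(\kappa/\epsilon)}{\ln(1+\sqrt{n/\kappa})}\big)$ | $6$ | $O(d)$ |
| Lower bound [14] | $\Omega(d\min\{d,\sqrt\kappa\})$ | any | any |
| Theorem 2 (c) | $\Omega\big(nd+d(n+\sqrt{n\kappa})\frac{\ln(1/\epsilon)}{\ln(n\kappa)}\big)$ | any | any |

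(a) Initialization takes $O(nd)$ queries, which are counted in the complexity. (b) In [2] the strong convexity lies in $\psi$, and $L$ may be the average smoothness constant. (c) The term with $\sqrt{n\kappa}$ requires $d\ge\kappa^C$.

### 1.1 Main Contributions

1. We strengthen the strongly convex guarantee of [1] in rate and memory (Theorem 1). The rate is better than that of [2] by a factor of order $\ln(n/\kappa)$ when $n\gg\kappa$. The method combines known first-order ideas with a delayed reference gradient.
2. Our main contribution is a nearly matching lower bound for all randomized algorithms (Theorem 2). To our knowledge, it is the first bound for randomized exact-value algorithms that contains the product $d\sqrt{n\kappa}$. The required dimension is independent of $n$ and $\epsilon$.

A factor $O(\ln\kappa)$ remains between the bounds in the ill-conditioned regime. We have not optimized the exponent $C$.

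**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Matrices have the trace inner product and the Frobenius norm $\|\cdot\|_F$. The orthogonal projection onto $U$ is $\Pi_U$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Information is measured in nats.

## 2 Problem Formulation

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex. The function $\psi$ is proper, convex and lower semicontinuous. The minimizer $x^*$ of $h$ satisfies $\|x^*\|\le D$.

An algorithm knows $n,d,L,\mu,D$ and $\psi$. Its queries, stopping decision and output are measurable functions of a random seed and the earlier answers. Query points, precision and computation are unrestricted.

**Definition 1.** The complexity $\mathcal C(\epsilon)$ is the infimum of all $T$ for which some algorithm, on every instance satisfying Assumption 1, makes at most $T$ queries in expectation and returns $\hat x$ with $\mathbb E\|\hat x-x^*\|^2\le\epsilon D^2$.

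For a smoothing radius $\beta>0$ we use the estimators

$$
\widehat\nabla_jf_i(x)=\frac{f_i(x+\beta e_j)-f_i(x)}\beta\,e_j,\qquad
\widehat\nabla f(x)=\frac1n\sum_{i=1}^n\sum_{j=1}^d\widehat\nabla_jf_i(x).
$$

By smoothness, each difference quotient is within $L\beta/2$ of the corresponding partial derivative.

## 3 Algorithm

**Gradient Estimator.** Given a reference point $w$, we draw $(i,j)$ uniformly from $[n]\times[d]$ and use the SVRG-type estimator [6]

$$
g_k=\widehat\nabla f(w)+d\big(\widehat\nabla_jf_i(x_k)-\widehat\nabla_jf_i(w)\big).\tag{2}
$$

**Delayed Reference Points.** Iterations are grouped into epochs of length $m=nd$. Epoch $t$ uses the reference point $w_t$. Meanwhile it computes $\widehat\nabla f(w_{t+1})$ one term at a time, and averages its iterates to form $w_{t+2}$. No Jacobian table is stored.

**Momentum.** We use the negative momentum of Katyusha [7] in the simplified form of [8]. That SVRG-type methods can gain a factor $\ln(n/\kappa)$ was shown in the first-order setting by Hannah et al. [9].

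> **Algorithm 1.**
>
> *Parameters:* $\beta>0$, $\gamma=\frac12\sqrt{n/\kappa}$, $\theta=\frac\gamma{1+\gamma}$, $\alpha=\frac1{4dL\gamma}$.
>
> *Initialization:* $z_0=w_0=w_1=x_0\in\operatorname{dom}\psi$. Compute $\widehat\nabla f(w_0)$.
>
> For $k=0,1,2,\ldots$, with $t=\lfloor k/m\rfloor$:
>
> 1. Set $x_k=\theta z_k+(1-\theta)w_t$, and form $g_k$ by (2) with $w=w_t$.
> 2. Set $z_{k+1}=\arg\min_z\{\langle g_k,z\rangle+\psi(z)+\frac\mu2\|z-x_k\|^2+\frac1{2\alpha}\|z-z_k\|^2\}$.
> 3. Set $y_{k+1}=\theta z_{k+1}+(1-\theta)w_t$. Add $y_{k+1}/m$ to the running sum for $w_{t+2}$.
> 4. Add the next of the $m$ terms of $\widehat\nabla f(w_{t+1})$ to its running sum.

Step 2 is one proximal step. An iteration makes six queries, and only a constant number of vectors is stored.

## 4 Main Results

The theorems are proved in Section 5.

### 4.1 Strongly Convex Case: Upper Bound

**Theorem 1.** Under Assumption 1, Algorithm 1 satisfies, for every $K\ge1$,

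$$
\mathbb E\|z_K-x^*\|^2\le\frac6\mu(1+\gamma)^{1-K/(3nd)}\big(h(x_0)-h(x^*)\big)+\frac{16(1+\gamma)\kappa^2d\beta^2}\theta .
$$

**Corollary 1.** For $0<\epsilon\le1/2$,

$$
\mathcal C(\epsilon)\le C\,nd\left(1+\frac{\ln(\kappa/\epsilon)}{\ln(1+\sqrt{n/\kappa})}\right).\tag{3}
$$

*Proof.* Let $x^+=\operatorname{prox}_{\psi/L}(x-\widehat\nabla f(x)/L)$. The proximal-gradient inequality and Young's inequality give

$$
h(x^+)-h(x^*)\le\tfrac L2\|x-x^*\|^2+\tfrac1{2L}\|\widehat\nabla f(x)-\nabla f(x)\|^2\le\tfrac L2\|x-x^*\|^2+\tfrac18dL\beta^2.\tag{4}
$$

Start from $x_0=0^+$. Choose $\beta\le D/\sqrt d$ so that the last term in Theorem 1 is at most $\epsilon D^2/2$. Then $h(x_0)-h(x^*)\le LD^2$, and $K\ge3nd\big(1+\ln(12\kappa/\epsilon)/\ln(1+\gamma)\big)$ iterations suffice. ∎

The right side of (3) is always $O(d(n+\sqrt{n\kappa})\ln(\kappa/\epsilon))$.

### 4.2 Strongly Convex Case: Lower Bound

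**Theorem 2.** There are absolute constants $c,C>0$ such that the following holds for all $n\ge1$, $\kappa\ge C$ and $0<\epsilon\le c$, even when $\psi=0$.

(a) For every $d\ge1$,
$$
\mathcal C(\epsilon)\ge c\,nd\left(1+\frac{\ln(1/\epsilon)}{\ln(n\kappa)}\right).
$$

(b) For every $d\ge\kappa^C$,
$$
\mathcal C(\epsilon)\ge c\,d\sqrt{n\kappa}\,\frac{\ln(1/\epsilon)}{\ln(n\kappa)}.
$$

**Corollary 2.** Let $\kappa\ge C$ and $\epsilon\le c$.

1. If $\kappa\le n^{1-a}$ for a fixed $a>0$, then $\mathcal C(\epsilon)=\Theta\big(nd(1+\ln(1/\epsilon)/\ln n)\big)$ in every dimension.
2. If $d\ge\kappa^C$ and $\epsilon\le1/\kappa$, then (3) is tight up to a factor $O(\ln\kappa)$ for every $n$.

*Proof.* The first claim follows from (3) and Theorem 2(a). It implies the second when $\kappa\le\sqrt n$. Otherwise $\ln(n\kappa)\le3\ln\kappa$, and we add the two lower bounds. ∎

Thus larger batches or more memory cannot improve on Algorithm 1 by more than a logarithm in these regimes.

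### 4.3 Convex Case

**Corollary 3.** Drop strong convexity, and require $\mathbb E\,h(\hat x)-h(x^*)\le\epsilon LD^2$ with $\epsilon\le c$. Then $O(d(n+\sqrt{n/\epsilon})\ln(1/\epsilon))$ queries suffice. If $d\ge\epsilon^{-C}$, then $\Omega(nd+d\sqrt{n/\epsilon}/\ln(1/\epsilon))$ queries are necessary.

*Proof.* For the upper bound, add $\frac{\epsilon L}2\|x\|^2$ to each component. This does not increase the norm of the minimizer, and it raises the optimal value by at most $\epsilon LD^2/2$. Apply Corollary 1 with accuracy $\epsilon/4$, followed by (4).

For the lower bound, take $\mu=2\epsilon L/c$ with $c$ from Theorem 2. The required accuracy then implies $\mathbb E\|\hat x-x^*\|^2\le cD^2$. Use part (a), and also part (b) if $\kappa\ge n$. ∎

The corresponding upper bound in [1] is $O(nd/\epsilon)$.

## 5 Convergence and Complexity Analysis

### 5.1 Analysis for the Upper Bound

Write $\Delta(x)=\mathbb E\,h(x)-h(x^*)$ and $r_k=\mathbb E\|z_k-x^*\|^2$. Set $\lambda=(1+\gamma)^{1/(3m)}$ and $A=\theta(1+\alpha\mu)/(2\alpha)$.

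**Lemma 1.** For every iteration $k$ of epoch $t$,

$$
\Delta(y_{k+1})+Ar_{k+1}\le(1-\theta)\Delta(w_t)+\lambda^{-1}Ar_k+2\kappa dL\beta^2 .
$$

The proof is in Appendix A.

*Proof of Theorem 1.* Multiply Lemma 1 by $\lambda^{k+1}$ and sum over $k<K$. For $t\ge2$, convexity bounds $\Delta(w_t)$ by the average of $\Delta(y_{l+1})$ over epoch $t-2$. The total weight of $\Delta(y_{l+1})$ on the right is at most $(1-\theta)\lambda^{l+1+3m}=\lambda^{l+1}$, which is its weight on the left. The first two epochs contribute at most $2m\Delta(x_0)$. Hence

$$
r_K\le\lambda^{-K}\Big(r_0+\frac{2m}A\Delta(x_0)\Big)+\frac{2\kappa dL\beta^2}A\cdot\frac\lambda{\lambda-1}.
$$

Now use $r_0\le2\Delta(x_0)/\mu$, $\ 2m/A\le4(1+\gamma)/\mu$, and $\lambda/(\lambda-1)\le1+1/\ln\lambda\le4m/\theta$. ∎

### 5.2 Analysis for the Lower Bound

By scaling, take $\mu=1$, $L=\kappa$ and $D=2$. Put

$$
\Lambda=(\kappa-1)/9,\qquad r=(n\kappa)^{-4},\qquad \Gamma=11n\kappa,\qquad\rho=r/(64\Gamma).
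$$

A *block* is a tuple of quadratics $q_i(z)=\frac12z^TB_iz-\langle a_i,z\rangle$, $i\in[n]$, with $I\preceq B_i\preceq\Lambda I$ and $\|a_i\|\le10n\kappa$. We also require the minimizer $z^*$ of $\frac1n\sum_iq_i+\frac12\|\cdot\|^2$, called its *solution*, to satisfy $\|z^*\|\le1$.

**Lemma 2.** Let $\kappa\ge C$. Take either $S=nd$, or $S=d\sqrt{n\kappa}$ with $\kappa\ge Cn$ and $d\ge\kappa^C$. There is a random block, in which either all $B_i$ or all $a_i$ are deterministic, such that the following holds for every algorithm that queries values $q_i(z)$.

(i) With at most $cS$ queries, the probability that some query point or the output is within $r$ of $z^*$ is at most $1/4$.

(ii) Let $1/(n\kappa)\le r'\le c$. With at most $cS\ln(1/r')/\ln(n\kappa)$ queries, the output is within $r'$ of $z^*$ with probability at most $1/4$. For $S=nd$, this holds with up to $cS$ queries.

Quadratics are determined by $O(nd^2)$ values, so one block cannot give a bound that grows indefinitely as $\epsilon\to0$. We therefore hide each block near the solution of the previous one. Nested constructions go back to [15] and are also used in [14].

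**Lemma 3.** Let $q^1,\ldots,q^J$ be blocks with solutions $z_1,\ldots,z_J$. Put $o_j=\sum_{l\le j}\rho^{l-1}z_l$, and let $\mathcal B_j$ be the closed ball of radius $\rho^{j-1}r$ about $o_j$. These balls are nested.

There are $\kappa$-smooth, $1$-strongly convex functions $f_1,\ldots,f_n$ whose average is minimized at $o_J$. For $x\notin\mathcal B_j$, the value $f_i(x)$ is determined by $x$, the first $j-1$ blocks, and the two numbers $z^TB_i^jz$ and $\langle a_i^j,z\rangle$, where $z=(x-o_{j-1})/\rho^{j-1}$.

Both lemmas are proved in Appendix C. Lemma 2 rests on Proposition 1 below.

*Proof of Theorem 2.* Fix either choice of $S$. First let $\epsilon\le\rho^2$, and put $J=\lfloor\ln(1/\epsilon)/(2\ln(1/\rho))\rfloor\ge1$. Apply Lemma 3 to $J$ independent blocks from Lemma 2.

Regard the output as one final, free query. Let $t_j$ be the index of the first query in $\mathcal B_j$, and set $t_0=1$. Call stage $j$ *fast* if $t_j<\infty$ and $t_j-t_{j-1}\le cS$, with $c$ from Lemma 2(i).

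A simulator that knows the first $j-1$ blocks can answer all queries before $t_{j-1}$. It can answer each further query before $t_j$ with one query to block $j$, because one of the two numbers in Lemma 3 is deterministic. By Lemma 2(i), stage $j$ is fast with probability at most $1/4$. Hence more than $J/2$ stages are fast with probability at most $1/2$.

Suppose the expected number of queries is at most $cSJ/8$. With probability at least $3/4$, the actual number is at most $cSJ/2$. In that event, $\hat x\in\mathcal B_J$ forces more than $J/2$ stages to be fast. So $\mathbb P(\hat x\notin\mathcal B_J)\ge1/4$, and

$$
\mathbb E\|\hat x-x^*\|^2\ge\tfrac14\rho^{2J-2}r^2>4\rho^{2J}\ge\epsilon D^2 .
$$

Since $\ln(1/\rho)\le C\ln(n\kappa)$, this proves $\mathcal C(\epsilon)\ge cS\ln(1/\epsilon)/\ln(n\kappa)$.

For $\rho^2<\epsilon\le c$, use one block, with $f_i=q_i+\frac12\|\cdot\|^2$ and $r'=\max\{3\sqrt\epsilon,1/(n\kappa)\}$. Suppose the expected cost is at most a quarter of the budget in Lemma 2(ii). Then the error exceeds $r'$ with probability at least $1/2$, so the mean squared error exceeds $4\epsilon$. As $\ln(1/r')\ge c\ln(1/\epsilon)$, we get the same bound. For $S=nd$ we also get $\mathcal C(\epsilon)\ge c\,nd$, which extends to smaller $\epsilon$ by monotonicity.

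This proves (a), and (b) for $\kappa\ge Cn$. For $\kappa<Cn$, part (b) follows from (a). ∎

### 5.3 Analysis of a Random Linear System

The notation of this subsection and Appendix B is independent of Algorithm 1. Let $n\ge3$ divide $d$, let $0<\omega\le1/250$ and $0<\delta\le1/4$, and fix a unit vector $b$. Let $P_1,\ldots,P_n$ be independent, uniformly distributed orthogonal projections of rank $d/n$. Set

$$
s=\frac{(n-1)\omega^2}{n(1-\omega)},\qquad x^\circ=\Big(sI+\sum_iP_i\Big)^{-1}b,\qquad\Xi=\frac n{\omega\delta}.
$$

A *local procedure* publishes an independent seed and then a fixed number $T$ of messages. Before each message, the transcript so far selects an index $i$. The law of the message depends only on that transcript and on $P_i$. The output is a function of the transcript.

The *information* of the procedure is the mutual information between its transcript and $(P_1,\ldots,P_n)$. By induction, the $P_i$ are conditionally independent given the transcript. Also, a message about $P_i$ leaves the conditional laws of the other projections unchanged.

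**Proposition 1.** Let $d\ge\Xi^C$. If a local procedure has information at most $\mathcal I=c\,nd\,\omega^{-1}\ln(1/\delta)$, then

$$
\mathbb P\big(\|\hat x-x^\circ\|\le\delta\|x^\circ\|\big)\le1/8 .
$$

Moreover, some deterministic $X>0$ satisfies $\mathbb P(X/2\le\|x^\circ\|\le3X/2)\ge0.9$.

**Standard Tools.** Let $P$ be a uniform projection of any fixed rank in $\mathbb R^d$, $d\ge3$, and let $F$ be $1$-Lipschitz in the Frobenius norm. There is an absolute constant $C_0$ with

$$
\mathbb E\,e^{t(F(P)-\mathbb EF(P))}\le e^{C_0t^2/(4d)}\quad(t\in\mathbb R),\qquad\text{and hence}\qquad\mathbb E\,e^{cd(F-\mathbb EF)^2}\le2.\tag{5}
$$

This follows by Herbst's argument from the logarithmic Sobolev inequality on $SO(d)$ [20, Chapter 5]. By tensorization, a $1$-Lipschitz function of all $n$ projections has variance $O(n/d)$.

We also use the Donsker–Varadhan inequality

$$
\mathbb E_{\mathbb P}F\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^F.\tag{6}
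$$

Put $Z_i=P_i-I/n$. Apply (5) and (6) to linear functions of $P_i$, and sum over $i$. For any transcript $\mathcal F$ this gives

$$
\sum_i\mathbb E\big\|\mathbb E[Z_i\mid\mathcal F]\big\|_F^2\le\frac{C_0}d\,I(P_1,\ldots,P_n;\mathcal F).\tag{7}
$$

**Negligible Quantities.** For random scalars, vectors or matrices, $Y\approx Y'$ means $\mathbb E\|Y-Y'\|\le\Xi^Cd^{-c}$. We write $Y\lessapprox Y'$ if $(Y-Y')_+\approx0$. Negligibility is preserved by square roots, by sums of $\Xi^C$ terms, and by factors bounded by $\Xi^C$. We nest these operations only a bounded number of times. Note that $\mathcal I\le\Xi d$.

**Decomposition of the Solution.** As in the cavity method, we separate the contribution of each component. Define

$$
v=(s+\omega)x^\circ,\qquad u_i=\big(P_i-\tfrac\omega nI\big)x^\circ,\qquad y_i=v+u_i,\qquad\zeta=\frac{n(1-\omega)}{n-1}.
$$

These vectors have norm at most $\Xi^C$ and are $\Xi^C$-Lipschitz in the projections. They satisfy

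$$
v=b-\sum_ju_j,\qquad y_i=b-\sum_{j\ne i}u_j,\qquad u_i=\zeta Z_iy_i,\qquad Z_i^2=\Big(1-\frac2n\Big)Z_i+\frac{n-1}{n^2}I.\tag{8}
$$

The third identity is checked separately on the range and the kernel of $P_i$, using the definition of $s$.

The next lemma adapts the cleanup of protocols introduced by Girish, Sinha, Tal and Wu [16].

**Lemma 4.** After each message one can insert finitely many further messages about the same $P_i$ so that the following holds. The total information is at most $2\mathcal I$. If $\mathcal F_t$ is the transcript after the $t$-th original message and its insertions, then for all $i$, all $0\le t\le T$ and all matrices $M$,

$$
\operatorname{Var}(\langle M,P_i\rangle\mid\mathcal F_t)\le2C_0\|M\|_F^2/d.\tag{9}
$$

Write $\bar Z_i(t)=\mathbb E[Z_i\mid\mathcal F_t]$. The next lemma says that the components decouple outside a small subspace determined by the transcript.

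**Lemma 5.** For every stopping time $\tau\le T$, there is an $\mathcal F_\tau$-measurable subspace $V^\circ$ of dimension at most $4nd^{1/3}$ with the following property. Let $V\supseteq V^\circ+\operatorname{span}(b)$ be $\mathcal F_\tau$-measurable with $\dim V\le d^{2/5}$. Put $\Pi=\Pi_V$ and $Q=I-\Pi$. Then for every $i$:

(a) $\bar Z_i(\tau)Q\approx0$ and $\Pi(Z_i-\bar Z_i(\tau))\Pi\approx0$;

(b) $\Pi Z_iQy_i\approx0$;

(c) $\langle Qy_i,u_i\rangle\approx0$.

Lemmas 4 and 5 are proved in Appendix B.

*Proof of Proposition 1.* We cut the transcript into windows that each cost order $nd$ information. We then show that one window removes only an $O(\omega)$ fraction of the squared error.

*Step 1: windows.* Let $K=\lfloor\ln(1/\delta)/(200\omega)\rfloor$, so $K\ge\ln(1/\delta)/(400\omega)$. Set $\tau_0=0$. Let $\tau_{k+1}$ be the first $t>\tau_k$ with

$$
\sum_i\|\bar Z_i(t)-\bar Z_i(\tau_k)\|>n/9,
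$$

or $T$ if there is none. When this threshold is crossed, the squared Frobenius norms of the increments sum to at least $n/81$. Orthogonality of martingale increments and (7) give

$$
\mathbb P(\tau_K<T)\le\frac{162\,C_0\mathcal I}{Knd}\le\frac1{16}\tag{10}
$$

for a small enough constant in $\mathcal I$.

Use Lemma 5 at $\tau_0,\ldots,\tau_K$ to choose nested subspaces $V_0\subseteq\cdots\subseteq V_K$. Include $\hat x$ in $V_K$ on the event $\tau_K=T$. The dimensions are at most $4n(K+1)d^{1/3}+2\le d^{2/5}$.

*Step 2: identities at one stopping time.* Fix $k$, let $\Pi,Q$ correspond to $V_k$, and put $\mathcal E=\mathcal E_k=\sum_i\|Qu_i\|^2$. By (c), $\langle Qv,Qu_i\rangle\approx-\|Qu_i\|^2$. Since $Qv=-\sum_iQu_i$, it follows that

$$
\|Qv\|^2\approx\mathcal E,\qquad\|Qy_i\|^2\approx\mathcal E-\|Qu_i\|^2.\tag{11}
$$

By (8), (b) and (c),

$$
\langle Qy_i,Z_iQy_i\rangle=\zeta^{-1}\langle Qy_i,u_i\rangle-\langle\Pi Z_iQy_i,y_i\rangle\approx0.\tag{12}
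$$

Let $p_i=\zeta QZ_i\Pi y_i$. By (b), $Qu_i\approx p_i+\zeta Z_iQy_i$. These two terms are almost orthogonal, because (b) and the formula for $Z_i^2$ give

$$
\langle p_i,Z_iQy_i\rangle\approx\zeta\langle\Pi y_i,Z_i^2Qy_i\rangle\approx0 .
$$

The same formula and (12) give $\|Z_iQy_i\|^2\approx\frac{n-1}{n^2}\|Qy_i\|^2$. Therefore

$$
\|Qu_i\|^2\approx\|p_i\|^2+\frac{(1-\omega)^2}{n-1}\big(\mathcal E-\|Qu_i\|^2\big).
$$

Summing over $i$ yields

$$
\sum_i\|p_i\|^2\approx\omega(2-\omega)\,\mathcal E.\tag{13}
$$

*Step 3: one window.* Let $Q'$ correspond to $V_{k+1}$. Put $N=Q-Q'$ and $\Delta=\mathcal E_k-\mathcal E_{k+1}=\sum_i\|Nu_i\|^2$. Split $y_i=\Pi y_i+Ny_i+Q'y_i$. By (b) at $\tau_{k+1}$ we have $NZ_iQ'y_i\approx0$, so

$$
Nu_i\approx Np_i+\zeta NZ_iNy_i.\tag{14}
$$

Subtracting (11) and (12) at the two times gives

$$
\|Ny_i\|^2\lessapprox\Delta,\qquad\langle Ny_i,Z_iNy_i\rangle\approx0 .
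$$

Let $Y_i=NZ_iN$ and $\vartheta_i=\|Y_i\|$. The spectrum of $Y_i$ lies in $[-1/n,\vartheta_i]$. Hence $Y_i^2\preceq(\vartheta_i/n)I+(\vartheta_i-1/n)Y_i$, and

$$
\|NZ_iNy_i\|^2\lessapprox\vartheta_i\Delta/n.\tag{15}
$$

By (a) at both times, $\vartheta_i\lessapprox\|\bar Z_i(\tau_{k+1})-\bar Z_i(\tau_k)\|$. The last original message of the window and its insertions concern a single index. The increments of all other indices therefore have norms summing to at most $n/9$. For the remaining index, use $\vartheta_i\le\|Z_i\|=1-1/n$. Since $n\ge3$,

$$
\frac{\zeta^2}n\sum_i\vartheta_i\lessapprox\frac1{n-1}+\frac{n^2}{9(n-1)^2}\le\frac34 .
$$

By (13)–(15) and the triangle inequality, $\sqrt\Delta\lessapprox\sqrt{2\omega\mathcal E_k}+\sqrt{3\Delta/4}$. Thus $\Delta\lessapprox112\,\omega\mathcal E_k$, and

$$
e^{-200\omega}\mathcal E_k\le(1-112\omega)\mathcal E_k\lessapprox\mathcal E_{k+1}.\tag{16}
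$$

*Step 4: the initial error.* At time $0$ we have $\bar Z_i=0$, so (a) gives $\Pi Z_i\Pi\approx0$. With (b) and (8), this gives $\Pi u_i\approx0$ and $\Pi y_i\approx\Pi v\approx b$. It follows that $p_i\approx\zeta Z_ib$ and $\|Z_ib\|^2\approx(n-1)/n^2$. By (13) and (11),

$$
\mathcal E_0\approx\bar{\mathcal E}:=\frac{n(1-\omega)^2}{(n-1)\omega(2-\omega)}\ge1,\qquad\|v\|^2\approx1+\bar{\mathcal E}.
$$

Markov's inequality proves the last claim of the proposition, with $X=\sqrt{1+\bar{\mathcal E}}/(s+\omega)$.

*Step 5: conclusion.* When (16) is iterated, its errors add. Hence $\delta\bar{\mathcal E}\lessapprox\mathcal E_K\approx\|(I-\Pi_{V_K})v\|^2$. On the other hand, $\delta^2\|v\|^2\lessapprox2\delta^2\bar{\mathcal E}\le\delta\bar{\mathcal E}/2$.

For $d\ge\Xi^C$, Markov's inequality shows that $\operatorname{dist}(x^\circ,V_K)>\delta\|x^\circ\|$ with probability at least $15/16$. By (10), $\hat x\in V_K$ with probability at least $15/16$. ∎

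## 6 Conclusion

We determined the randomized zeroth-order complexity of (1) up to constants when $n$ is polynomially larger than $\kappa$. For $d\ge\kappa^C$ and $\epsilon\le1/\kappa$, we determined it up to $O(\ln\kappa)$. A method with six queries per iteration and linear memory attains the upper bounds. Our analysis does not remove the last logarithm, nor does it identify the smallest dimension in which $d\sqrt{n\kappa}$ queries are necessary.

## A Proof of Lemma 1

Condition on the past. Let $\ell$ be the linearization of $f$ at $x_k$. Put $B=f(w_t)-\ell(w_t)$ and $\varepsilon=\nabla f(x_k)-g_k$.

With exact partial derivatives, (2) would be unbiased with variance at most

$$
\frac dn\sum_i\|\nabla f_i(x_k)-\nabla f_i(w_t)\|^2\le2dLB .
$$

Finite differences change $g_k$ by at most $\frac32dL\beta$, and $\mathbb Eg_k=\widehat\nabla f(x_k)$. Therefore

$$
\mathbb E\|\varepsilon\|^2\le4dLB+\tfrac92d^2L^2\beta^2,\qquad\|\mathbb E\varepsilon\|^2\le\tfrac14dL^2\beta^2 .
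$$

Let $p=z_{k+1}-z_k$, so that $y_{k+1}-x_k=\theta p$. Smoothness of $f$ and convexity of $\psi$ give

$$
h(y_{k+1})\le\theta(\ell+\psi)(z_{k+1})+(1-\theta)(h(w_t)-B)+\tfrac{L\theta^2}2\|p\|^2 .
$$

The objective in step 2 is $(\mu+1/\alpha)$-strongly convex, and $\ell(x^*)+\frac\mu2\|x^*-x_k\|^2\le f(x^*)$. Hence

$$
(\ell+\psi)(z_{k+1})\le h(x^*)+\langle\varepsilon,z_{k+1}-x^*\rangle+\frac{\|z_k-x^*\|^2-\|p\|^2-(1+\alpha\mu)\|z_{k+1}-x^*\|^2}{2\alpha}.
$$

By Young's inequality,

$$
\mathbb E\langle\varepsilon,z_{k+1}-x^*\rangle\le\alpha\,\mathbb E\|\varepsilon\|^2+\frac{\mathbb E\|p\|^2}{4\alpha}+\frac\mu4\|z_k-x^*\|^2+\frac{\|\mathbb E\varepsilon\|^2}\mu .
$$

Combine these bounds. The terms in $B$ cancel because $4dL\alpha\theta=1-\theta$. The coefficient of $\|p\|^2$ is nonpositive because $\theta\le\gamma$. The terms in $\beta$ total at most $2\kappa dL\beta^2$.

Finally, $\alpha\mu=\gamma/m\le1$, so $\lambda\le1+\alpha\mu/3\le(1+\alpha\mu)/(1+\alpha\mu/2)$. The coefficient of $\|z_k-x^*\|^2$ is therefore at most $A/\lambda$. ∎

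## B Proofs for the Random Linear System

### B.1 Proof of Lemma 4

It suffices to consider symmetric $M$. At time $0$, (9) follows from (5).

After a message about $P_i$, suppose some $M$ with $\|M\|_F=1$ gives $\langle M,P_i\rangle$ a conditional variance $\sigma^2>2C_0/d$. Publish $\langle M,P_i\rangle$ plus fresh $\mathcal N(0,\sigma^2)$ noise. Repeat while such an $M$ exists. The original procedure ignores the inserted messages.

Each insertion carries information at most $\frac12\ln2\le\frac12$. The best linear estimator already halves the variance. So each insertion raises the conditional expectation of $\|\bar Z_i\|_F^2$ by at least $\sigma^2/2>C_0/d$.

Insertions do not increase the information carried by an original message. Indeed, its law given $P_1,\ldots,P_n$ and the past is unchanged. Its expected divergence from the new predictive law is at most that from the old one, since a mixture minimizes the expected divergence.

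Let $n_l$ be the expected number of insertions among the first $l$ messages. These messages carry information at most $\mathcal I+n_l/2$. By (7), $n_l\le\mathcal I+n_l/2$, so $n_l\le2\mathcal I$. Letting $l\to\infty$ proves almost sure termination and the information bound. ∎

### B.2 Integration by Parts for One Projection

Fix $j$. Write $P=P_j$, $H=sI+\sum_{i\ne j}P_i$ and $R=(H+P)^{-1}$. The vectors $x=x^\circ$, $u=u_j$ and $y=y_j$ are functions of $(P,H)$.

A *test matrix* has norm at most $1$ and rank at most $\sqrt d$. For a test matrix $\Theta$ and a subspace $U$, put $W=I-\Pi_U$ and

$$
\Psi(P,U,H,\Theta)=\|\Theta Wu\|+|\langle y,Wu\rangle| .
$$

Say that $P$ is *uniform off $U$* if it is the direct sum of a fixed projection in $U$ and a uniform projection in $U^\perp$, with total rank $d/n$.

**Lemma 6.** There is a function $\chi\ge0$ with $\chi(H)\approx0$ and the following property. For all fixed $H,\Theta,U$ with $\ell:=\dim U\le d^{1/8}$, if $P$ is uniform off $U$, then $\mathbb E_P\Psi\le\chi(H)$.

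*Proof.* We use integration by parts for Haar measure, as in [19].

*Step 1: a divergence formula.* Let $\partial_{kl}$ be the derivative at $t=0$ along $P\mapsto e^{t\Omega}Pe^{-t\Omega}$, where $\Omega=W(e_ke_l^T-e_le_k^T)W$. For a vector field $F$, put $(\operatorname{div}F)_l=\sum_k\partial_{kl}F_k$. Rotation invariance and $\partial_{kl}=-\partial_{lk}$ give

$$
\mathbb E_P\operatorname{div}F=0,\qquad\mathbb E_P\langle\operatorname{div}F,F'\rangle=\mathbb E_P\langle F,\operatorname{div}F'\rangle.\tag{17}
$$

We have $\partial_{kl}x=-R(\Omega P-P\Omega)x$. Also, for any matrix $A$ and vector $a$,

$$
\sum_ke_k^TA\Omega a=\operatorname{tr}(AW)(Wa)_l-(WA^TWa)_l .
$$

Hence, for a fixed matrix $M$,

$$
-\frac1d\operatorname{div}(Mx)=\frac{\operatorname{tr}(MR)}dWPx-\frac{\operatorname{tr}(MRP)}dWx+O\Big(\frac{\|M\|(\ell+1)}{s^2d}\Big).\tag{18}
$$

*Step 2: traces under the original distribution.* Put

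$$
t_0=\tfrac1d\operatorname{tr}R,\qquad t_1=\tfrac1d\operatorname{tr}(RP),\qquad g=\frac1{s+\omega},\qquad\nu=\frac\omega n .
$$

We claim that $t_0\approx g$ and $t_1\approx g\nu$.

Let $g'=\mathbb Et_0\ge1/(n+1)$ and $\nu'=\mathbb Et_1/g'\in[0,1]$. Concentration gives $t_0\approx g'$ and $t_1\approx g'\nu'$. Symmetry among the projections gives $g'(s+n\nu')=1$.

Apply (17) and (18) with $U=\{0\}$, $M=I$ and an arbitrary unit vector $b$. This shows $\mathbb E[(P-\nu'I)R\mid H]\approx0$. Multiply on the right by $H=R^{-1}-P$ and take the normalized trace:

$$
\tfrac1n-\nu'\approx(1-\nu')\nu'g' .
$$

Multiplying by $s+n\nu'$ gives $(n-1)\nu'^2+s\nu'\approx s/n$. The left side has derivative at least $s$ on $[0,1]$, and $\nu$ solves the exact equation. So $\nu'\approx\nu$ and $g'\approx g$, proving the claim.

Consequently $\chi_0(H):=\mathbb E\big[\,|t_0-g|+|t_1-g\nu|\ \big|\ H\big]\approx0$.

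*Step 3: traces off $U$.* The range of a fully uniform projection meets $U^\perp$ in a uniform subspace of dimension $d/n-\ell$. Extend this subspace by random directions in $U^\perp$, and add the fixed part in $U$. This couples the uniform projection with one that is uniform off $U$, and their difference has rank at most $2\ell$. By the resolvent identity, when $P$ is uniform off $U$,

$$
\mathbb E_P\big[\,|t_0-g|+|t_1-g\nu|\,\big]\le\chi_0(H)+\Xi^C\ell/d .
$$

*Step 4: conclusion.* Put $a=s+\omega-\nu$ and $M=H-aI$, so that $y=b-Mx$. Then

$$
\tfrac1d\operatorname{tr}(MR)=1-t_1-at_0,\qquad\tfrac1d\operatorname{tr}(MRP)=\tfrac1n-(1+a)t_1 .
$$

Both expressions vanish at $(t_0,t_1)=(g,g\nu)$.

Let $\chi_1=\Xi^C(\chi_0(H)+(\ell+1)/d)$. By (18), both $d^{-1}\operatorname{div}y$ and $d^{-1}\operatorname{div}x+gWu$ have expected norm at most $\chi_1$. Now (17), with $F=x$ and $F'=y$, bounds $\|\mathbb E_PWu\|$ and $|\mathbb E_P\langle y,Wu\rangle|$ by $\Xi^C\chi_1$.

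By (5), the variances of $\langle y,Wu\rangle$ and of every unit linear functional of $Wu$ are at most $\Xi^C/d$. Since $\Theta$ has rank at most $\sqrt d$, the choice $\chi=\Xi^C(\chi_0+d^{-1/4})$ works. ∎

### B.3 Transfer to the Conditional Distribution

Write $\mathcal F=\mathcal F_\tau$. The next lemma conditions on a random number of auxiliary experiments, in the spirit of [17].

**Lemma 7.** On an enlarged probability space there are subspaces $U_1,\ldots,U_n$ of dimension at most $d^{1/8}$ such that the pairs $(P_j,U_j)$ are conditionally independent given $\mathcal F$. With $W_j=I-\Pi_{U_j}$, they satisfy

$$
\langle y_j,W_ju_j\rangle\approx0,\qquad\Theta W_ju_j\approx0,
$$

uniformly over test matrices $\Theta$ that are functions of $\mathcal F$ and $(P_i,U_i)_{i\ne j}$.

*Proof.* Fix $j$ and let $m=\lfloor d^{1/10}\rfloor$. Given $\mathcal F$, draw fresh independent copies $H^1,\ldots,H^m$ of $H$. For each $k$, run

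$$
x\leftarrow x-\frac{(H^k+P)x-b}{n+1}
$$

from $0$ for $\lceil(n+1)s^{-1}\ln d\rceil$ steps. The last iterate is within $1/(sd)$ of $(H^k+P)^{-1}b$.

Let $U^k$ be the span of all iterates of the first $k$ runs and their images under $P$, with $U^0=\{0\}$. It is $P$-invariant and has dimension at most $d^{1/8}$. Set $U_j=U^{k-1}$ for a uniformly random $k\in[m]$. Using separate randomness for each $j$ gives conditional independence.

Now fix $\Theta$. Attach matrices $\Theta^k$ so that, given $\mathcal F$, the pairs $(H^k,\Theta^k)$ are independent copies of $(H,\Theta)$ and are independent of $P$. Since $(H,\Theta)$ is conditionally independent of $(P,U_j)$,

$$
\mathbb E\,\Psi(P,U_j,H,\Theta)=\frac1m\sum_k\mathbb E\Psi_k,\qquad\Psi_k=\Psi(P,U^{k-1},H^k,\Theta^k).\tag{19}
$$

Let $\mathcal H=(H^k,\Theta^k)_{k\le m}$. By data processing, $I(P;\mathcal H)\le2\mathcal I$. Let $\mathbb Q$ be the product of the marginal laws of $P$ and $\mathcal H$. Let $\mathcal G_k$ be generated by $\mathcal H$ and the images under $P$ of the iterates of the first $k$ runs.

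Under $\mathbb Q$ and given $\mathcal G_k$, the projection $P$ is uniform off $U^k$. This is the usual conditioning argument for matrix–vector queries (cf. [18]). Observing $Px$ for a known vector $x$ determines $P$ on $\operatorname{span}(x,Px)$. It also preserves invariance under the rotations that fix all vectors seen so far. These rotations act transitively on the projections that remain possible.

Let $\widehat\Psi_k$ be $\Psi_k$ with the exact solution replaced by the last iterate of run $k$. It is $\mathcal G_k$-measurable, and $|\widehat\Psi_k-\Psi_k|\le\varepsilon:=\Xi^C/d$. By Lemma 6,

$$
X_k:=\big(\widehat\Psi_k-\chi(H^k)-\varepsilon\big)_+^2\le\big(\Psi_k-\mathbb E_{\mathbb Q}[\Psi_k\mid\mathcal G_{k-1}]\big)^2 .
$$

For fixed $U,H,\Theta$, the function $\Psi$ is $\Xi^C$-Lipschitz in $P$. So (5) gives $\mathbb E_{\mathbb Q}[e^{\lambda X_k}\mid\mathcal G_{k-1}]\le2$ with $\lambda=d\,\Xi^{-C}$. Hence $\mathbb E_{\mathbb Q}e^{\lambda\sum_kX_k}\le2^m$, and (6) yields

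$$
\frac1m\sum_k\mathbb EX_k\le\frac1\lambda\Big(\frac{2\mathcal I}m+\ln2\Big)\le\Xi^Cd^{-1/10}.
$$

Each $H^k$ has the original marginal law of $H$, so $\chi(H^k)\approx0$. Since $\Psi_k\le\sqrt{X_k}+\chi(H^k)+2\varepsilon$, the quantity (19) is negligible. ∎

### B.4 Proof of Lemma 5

Put $M_j=\mathbb E[\Pi_{U_j}\mid\mathcal F]$ and $\bar Z_j=\bar Z_j(\tau)$. For each of these $2n$ matrices, take eigenvectors for the $\lceil d^{1/3}\rceil$ eigenvalues of largest absolute value. Let $V^\circ$ be their span. Then

$$
\|\bar Z_iQ\|\le d^{-1/6}\|\bar Z_i\|_F,\qquad\|QM_jQ\|\le d^{1/8-1/3}.
$$

(a) The first statement follows from (7). For the second, (9) gives $\mathbb E\|\Pi(Z_i-\bar Z_i)\Pi\|_F^2\le2C_0d^{4/5-1}$.

(b) Since $Qy_i=-\sum_{j\ne i}Qu_j$, it suffices to treat one $j\ne i$. Write

$$
\Pi Z_iQu_j=(\Pi Z_iQ)W_ju_j+\Pi\bar Z_iQ\,\Pi_{U_j}u_j+\Pi(Z_i-\bar Z_i)Q\,\Pi_{U_j}u_j .
$$

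The first term is negligible by Lemma 7, and the second by (a). For the third, $P_i$ and $U_j$ are conditionally independent. So (9) gives

$$
\mathbb E\|\Pi(Z_i-\bar Z_i)Q\,\Pi_{U_j}\|_F^2\le2C_0d^{2/5+1/8-1}.
$$

(c) Write

$$
\langle Qy_i,u_i\rangle=\langle y_i,W_iu_i\rangle-\langle y_i,\Pi W_iu_i\rangle-\sum_{j\ne i}\big\langle\Pi_{U_i}QW_ju_j+\Pi_{U_i}Q\,\Pi_{U_j}u_j,\ u_i\big\rangle .
$$

Lemma 7 handles every term containing $W_i$ or $W_j$. For the remaining terms, conditional independence gives

$$
\mathbb E\|\Pi_{U_i}Q\,\Pi_{U_j}\|_F^2=\mathbb E\operatorname{tr}(M_iQM_jQ)\le d^{1/4-1/3}.\qquad∎
$$

## C Construction of the Hard Instances

### C.1 Proof of Lemma 2

In both cases we define a random tuple and condition it on an event of probability at least $1/2$ on which it is a block. It then suffices to show, before conditioning, that success and this event occur together with probability at most $1/8$.

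**The case $S=nd$.** Take $B_i=I$ and independent $a_i\sim\mathcal N(0,\frac ndI)$. Then $z^*=\frac1{2n}\sum_ia_i$. We have $\mathbb E\|z^*\|^2=1/4$ and $\mathbb E\sum_i\|a_i\|^2=n^2$. By Markov's inequality, the tuple is a block with probability at least $1/2$.

A query is one linear measurement of one $a_i$. After at most $nd/2$ queries, $z^*$ is conditionally Gaussian with covariance $\frac1{4d}\bar W$. Here $\bar W$ is the average of the projections onto the $n$ unmeasured subspaces. Since $\bar W\preceq I$ and $\operatorname{tr}\bar W\ge d/2$, at least $\lceil d/4\rceil$ eigenvalues of $\bar W$ are at least $1/4$.

Bounding the density in these directions shows that every ball of radius $r'$ has conditional probability at most $(14r')^{\lceil d/4\rceil}$. This proves (ii). A union bound proves (i), since $2nd(14r)^{\lceil d/4\rceil}\le1/8$.

**The case $S=d\sqrt{n\kappa}$.** We prove (i) with the larger radius $\eta=\kappa^{-4}$. We prove (ii) for $\kappa^{-2}\le r'\le c$, with budget $cS\ln(1/r')/\ln\kappa$.

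We may assume $n\ge3$. Otherwise, let every component be the average of a three-component block. We may also assume that $n$ divides $d$, by using $\frac12\|\cdot\|^2$ on the surplus coordinates.

*The block.* Set $\omega=7\sqrt{n/\kappa}$, and take $s,P_i,b,X$ from Section 5.3. Let $G_i$ be independent symmetric Gaussian matrices with $\langle M,G_i\rangle\sim\mathcal N(0,\|M\|_F^2/d)$ for symmetric $M$. Define

$$
B_i=2I+\frac{3n}sP_i+\eta G_i,\qquad a_i=a=\frac{3b}{2sX},\qquad\phi_i(z)=\frac12z^T\Big(3I+\frac{3n}sP_i\Big)z-\langle a,z\rangle .
$$

The average of the $\phi_i$ is minimized at $z^\circ=x^\circ/(2X)$. By symmetry, $\bar\phi=\mathbb E\phi_i(z^\circ)$ does not depend on $i$. Let $\mathcal A$ be the event

$$
\tfrac14\le\|z^\circ\|\le\tfrac34,\qquad\max_i\|G_i\|\le2,\qquad\max_i|\phi_i(z^\circ)-\bar\phi|\le\eta .
$$

For $d\ge\kappa^C$ we have $\mathbb P(\mathcal A)\ge1/2$. This follows from Proposition 1, the standard bound $\mathbb P(\|G_i\|>2)\le2e^{-cd}$, and concentration of the $\kappa^C$-Lipschitz functions $\phi_i(z^\circ)$.

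On $\mathcal A$ we have $I\preceq B_i\preceq(3+4.5\kappa/49)I\preceq\Lambda I$. The resolvent identity gives $\|z^*-z^\circ\|\le\eta$. Thus $\|z^*\|\le1$ and $\|a\|\le\kappa$, and the tuple is a block.

*Information in an exact value.* A query reveals $\langle zz^T,\,P_i+\frac{\eta s}{3n}G_i\rangle$. Orthonormalize $zz^T$ against the earlier queries to component $i$, treating redundant queries as empty messages. The new answer is equivalent to

$$
\langle M_t,P_i\rangle+\xi_t,\qquad\|M_t\|_F=1 .
$$

Given all projections and the past, $\xi_t\sim\mathcal N(0,\sigma^2)$ with $\sigma^2=(\eta s/3n)^2/d\ge\kappa^{-10}/d$. So an algorithm with $T$ queries is a local procedure.

Let $T\iota$ be its information. Let $v_t\le d$ be the conditional variance of $\langle M_t,P_i\rangle$ before query $t$. The Gaussian channel bound gives

$$
T\iota\le\tfrac12\sum_t\mathbb E\ln(1+v_t/\sigma^2)<\infty .
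$$

After query $t$, the expected conditional variance is at most $\sigma^2$. So the query raises $\sum_i\mathbb E\|\bar Z_i\|_F^2$ by at least $\mathbb Ev_t-\sigma^2$. By (7), $\sum_t\mathbb Ev_t\le T\sigma^2+C_0T\iota/d$. Jensen's inequality now gives

$$
\iota\le\tfrac12\ln(2+C_0\kappa^{10}\iota)\le C\ln\kappa+\iota/2 .
$$

The information is therefore at most $CT\ln\kappa$.

*Proof of (ii).* On $\mathcal A$, an output within $r'$ of $z^*$ is within $2r'\le8r'\|z^\circ\|$ of $z^\circ$. Apply Proposition 1 with $\delta=8r'$, noting that $nd/\omega=S/7$ and $\Xi\le\kappa^4$.

*Proof of (i).* We extend the procedure so that it selects a good point among its $T+1$ candidates. Say that index $i$ *rejects* $z$ if $\phi_i(z)>\bar\phi+5\kappa\eta$. For $i=1,\ldots,n$, publish which surviving candidates $i$ rejects. Then output the first survivor, if there is one.

These messages are local. They are determined by recording, for each candidate, the first index that rejects it, if any. So they add at most $(T+1)\ln(n+1)$ information.

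On $\mathcal A$ we have $\|\nabla\phi_i\|\le2\kappa$ on the unit ball, so every candidate within $\eta$ of $z^*$ survives. Conversely, the average of the $\phi_i$ is $3$-strongly convex. Every survivor $z$ therefore satisfies $\frac32\|z-z^\circ\|^2\le6\kappa\eta$, and so $\|z-z^\circ\|\le\|z^\circ\|/\kappa$.

For $T\le cS$ with $c$ small, the total information is below the threshold of Proposition 1 with $\delta=1/\kappa$. This proves (i). ∎

### C.2 Proof of Lemma 3

The balls are nested because $\rho(1+r)\le r$.

Let $\operatorname{hub}(v)=\frac12\|v\|^2$ for $\|v\|\le2\sqrt\Lambda$, and $\operatorname{hub}(v)=2\sqrt\Lambda\|v\|-2\Lambda$ otherwise. Put

$$
\tilde q_i^j(z)=\operatorname{hub}\big((B_i^j)^{1/2}z\big)-\langle a_i^j,z\rangle .
$$

This function is convex, $\Lambda$-smooth and $\Gamma$-Lipschitz. It equals $q_i^j$ for $\|z\|\le2$.

Let $\xi=r^2/16$. Define $\varphi(t)$ to be $0$ for $t\le-\xi$, $(t+\xi)^2/(4\xi)$ for $|t|\le\xi$, and $t$ for $t\ge\xi$. The smoothed maximum $F+\varphi(A-F)$ is convex and nondecreasing in $(A,F)$.

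Set $\Phi_i^J=\tilde q_i^J$, and define $\Phi_i^j$ for $j<J$ by backward induction. Write $w=z-z_j$. For $\|w\|>r$, set $\Phi_i^j(z)=\tilde q_i^j(z)$. For $\|w\|\le r$, set

$$
\Phi_i^j(z)=q_i^j(z_j)+\langle\nabla q_i^j(z_j),w\rangle+F+\varphi(A-F),
$$

where

$$
A=\tfrac12w^TB_i^jw,\qquad F=2\xi+\rho^2\Phi_i^{j+1}(w/\rho).
$$

We show inductively that $\Phi_i^j$ is convex and $9\Lambda$-smooth.

*Convexity.* The function $\Phi_i^{j+1}$ is convex and equals $\tilde q_i^{j+1}$ for $\|z\|\ge2$. Hence it is $\Gamma$-Lipschitz, and $|\Phi_i^{j+1}(z)|\le\Gamma(\|z\|+4)$. It follows that $\frac32\xi\le F\le\frac52\xi$ for $\|w\|\le r$.

For $3r/4\le\|w\|\le r$ we have $A\ge\frac92\xi$, so the two definitions agree on this shell. Thus $\Phi_i^j$ is locally convex, hence convex, and its gradient is locally Lipschitz.

*Smoothness.* Where $|A-F|>\xi$, the function is locally $A$ or $F$ plus an affine term, and the bound $9\Lambda$ holds. Where $|A-F|\le\xi$, we have $\xi/2\le A\le7\xi/2$. Then $\|w\|^2\ge\xi/\Lambda>4\rho^2$, so $F$ is locally $\Lambda$-smooth. Also $\|\nabla A\|^2\le7\Lambda\xi$ and $\|\nabla F\|^2\le\rho^2\Gamma^2\le\xi$. Almost everywhere in this region, the Hessian has norm at most

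$$
\Lambda+\frac{\|\nabla A-\nabla F\|^2}{2\xi}\le9\Lambda .
$$

*The minimizer.* Let $h_j=\frac1n\sum_i\Phi_i^j+\frac12\|\cdot\|^2$. For $\|w\|^2\le\xi/\Lambda$, the smoothed maximum equals $F$. Since $z_j$ solves block $j$, the linear terms cancel, and on this ball

$$
h_j(z_j+w)=\text{const}+\rho^2h_{j+1}(w/\rho).
$$

By induction, $\arg\min h_{j+1}$ has norm at most $2$. As $2\rho<\sqrt{\xi/\Lambda}$, it follows that $\arg\min h_j=z_j+\rho\arg\min h_{j+1}$, which again has norm at most $2$.

Take $f_i=\Phi_i^1+\frac12\|\cdot\|^2$. These functions are $1$-strongly convex and $\kappa$-smooth, since $9\Lambda+1=\kappa$. Their average is minimized at $o_J$. If $x\notin\mathcal B_j$, the recursion defining $f_i(x)$ stops at or before $\tilde q_i^j\big((x-o_{j-1})/\rho^{j-1}\big)$, which proves the last claim. ∎
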